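# The Value of Rotational Prior Knowledge in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge and active learning are two standard ways of saving labels when one class is rare. We determine what they achieve together for linear classifiers on Gaussian data. The prior is an arbitrary set of admissible normals to the separating hyperplane. For every such set, we characterize the whole trade-off between labeled and unlabeled examples, up to a constant factor in the accuracy and logarithmic factors that depend neither on the dimension nor on the prior. Apart from locating the offset, there are only two obstacles: finding a first rare example, and telling apart a large, nearly equilateral family of admissible normals. For example, with a conic prior of correlation $\rho$, a class of probability $p$ and a pool of $np^{-\kappa}$ points in high dimension $n$, the label complexity is $np^{-\lambda+o(1)}$, where $\lambda=(\sqrt{1-\rho^2}-\rho\sqrt{\kappa-1})_+^2$. Either technique alone leaves $\lambda=1$.

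## 1 Introduction

A linear classifier in $\mathbb R^n$ needs about $n/p$ random labeled examples to recognize a class of probability $p$. For a rare disease or an infrequent event in the news, this is too many. One remedy is to restrict the classifier by domain knowledge. Another is to let the learner choose which examples are labeled. Epshteyn and DeJong [1] express domain knowledge as constraints on the rotation of the separating hyperplane. In their experiments, such constraints help at the smallest sample sizes, while active learning helps only later. They conclude that the two are complementary and leave their combination open.

Each remedy has its own theory. Epshteyn and DeJong [1] and Tulabandhula and Rudin [2] study the capacity of constrained linear classes in passive learning. Dasgupta et al. [3], Balcan et al. [4] and Balcan and Long [5] obtain exponential label savings for hyperplanes through the origin, and Zhang [6] adds sparsity. Rare classes are harder. Dasgupta [7] shows that about $1/p$ labels can be necessary. His splitting index applies to any hypothesis class, but its upper and lower bounds differ by a factor of the VC dimension. Diakonikolas, Kane and Ma [8] close this gap for Gaussian data with no prior: a pool of $m$ points requires $\tilde\Omega(n/(p\log m))$ labels. Thus active learning alone gains almost nothing.

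These results do not say what a given piece of knowledge is worth to an active learner. We answer this question for Gaussian data and *every* rotational prior, with no assumption of convexity, symmetry or large volume. The answer covers all ratios of labeled to unlabeled data, from passive learning to very large pools. The lower bound holds for arbitrary pool-based learners, and it is matched by a learner that reads the pool only once. We then evaluate it for the priors of [1]. A cone can remove the polynomial dependence on $1/p$ entirely. Sign constraints, and polyhedral relaxations of the same cone, leave it intact in the worst case.

## 2 Preliminaries

Let $P$ be the standard Gaussian distribution on $\mathbb R^n$. Let $\varphi$ and $Q$ be the density and the upper tail of a standard normal variable. For $u\ge0$,

$$\frac{\varphi(u)}{1+u}\le Q(u)\le\min\Big\{2\varphi(u),\ \frac{\varphi(u)}u,\ e^{-u^2/2}\Big\}.\tag{1}$$

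A unit normal $\omega$ and an offset $\theta$ define the positive class $H_{\omega,\theta}=\{x:\omega^Tx\ge\theta\}$. Fix $p\in(0,1/10]$ and define $t>1$ by $Q(t)=p$.

If $\omega$ and $\omega'$ make an angle $\beta$, Plackett's identity [9] gives

$$P(H_{\omega,\theta}\triangle H_{\omega',\theta})=\frac{e^{-\theta^2/2}}\pi\int_0^\beta e^{-\theta^2\tan^2(u/2)/2}\,du .$$

Since $\tan(u/2)\le0.55u$ on $[0,1]$ and $\varphi(t)\ge tp$, it follows that

$$P(H_{\omega,\theta}\triangle H_{\omega',\theta})\le0.8\,\beta\varphi(\theta),\qquad P(H_{\omega,t}\triangle H_{\omega',t})\ge\tfrac23\,p\min\{1,\beta t\}.\tag{2}$$

An *active learner* sees a pool of $m$ independent points from $P$, adaptively requests some of their labels, and outputs a measurable set $\hat H$. It may be randomized. We may assume that it never repeats a query, and that it keeps to its label budget whatever answers it receives. Because the empty set already has small absolute error on a rare class, we measure error relative to the size of the class.

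**Definition 1.** *A set $\hat H$ is $\varepsilon$-accurate for $H$ if $P(\hat H\triangle H)\le\varepsilon P(H)$.*

Throughout, $\varepsilon\in(0,1/4]$, and $z\in(0,1]$ is the fraction of the pool that may be labeled. We put

$$L=\Big\lceil\ln\frac1{p\,\varepsilon z}\Big\rceil+L_0,\qquad\eta=L^{-3},$$

where $L_0$ is a sufficiently large absolute integer. By (1), $t^2\le2L$. In Sections 3 and 4, $c$ and $C$ denote positive absolute constants that do not depend on $L_0$.

## 3 Problem Formulation and Label Complexity

A *rotational prior* is any nonempty set $W$ of unit vectors that is known to contain the normal $\omega$. For example, an expert who knows which words make a topic more likely supplies sign constraints $\omega_i\ge0$. A lexical database that suggests an approximate normal $v$ supplies a cone $\omega^Tv\ge\rho$. The offset is unknown, except that $0\le\theta\le t$. In other words, the positive class has probability between $p$ and $1/2$. Since $W$ is arbitrary, a change of variables covers every known Gaussian distribution.

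**Definition 2.** *The pool complexity $m^*(z)$ is the least $m$ for which some active learner, using at most $zm$ labels, is $\varepsilon$-accurate with probability at least $0.9$ for every $H_{\omega,\theta}$ with $\omega\in W$ and $0\le\theta\le t$.*

A learner can ignore extra points. Hence $N$ labels from a pool of $m$ points suffice exactly when $m\ge m^*(N/m)$, and $m^*$ describes the entire trade-off.

It is convenient to append one independent, irrelevant Gaussian feature to every point. The learner can generate this feature itself, so $m^*$ is unchanged. We therefore work in $\mathbb R^{n+1}$, where there is a unit vector $v_0$ orthogonal to all of $W$.

The first obstacle to learning is finding any positive example. Until one appears, all answers are the same, so this is a non-adaptive covering problem.

**Definition 3.** *The search yield of $W$ is*

$$S(z)=\sup_a\ \inf_{\omega\in W}\ \mathbb E\big[a(x)\,I_{\{\omega^Tx\ge t\}}\big],$$

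*where $a$ ranges over measurable functions with values in $[0,1]$ and $\mathbb E\,a(x)\le z$.*

Clearly $zp\le S(z)\le z$. The second obstacle is a large family of normals that leave a common axis in nearly orthogonal directions. Given a unit vector $v$, write

$$\omega=\cos(\alpha_\omega)\,v+\sin(\alpha_\omega)\,e_\omega,$$

where $\alpha_\omega$ is the angle between $\omega$ and $v$, and $e_\omega$ is a unit vector orthogonal to $v$.

**Definition 4.** *Let $0<\alpha\le\pi/2$. A set $T\subseteq W$ is an $\alpha$-fan about $v$ if $(1-\eta)\alpha\le\alpha_\omega\le\alpha$ for all $\omega\in T$, and $e_\omega^Te_{\omega'}\le\eta$ for all distinct $\omega,\omega'\in T$. The fan dimension $D(\alpha)$ is the logarithm of the largest size of an $\alpha$-fan about any axis, or $0$ if every such fan is empty. The angle $\alpha$ is rich if $D(\alpha)\ge L^4$.*

The cost of a fan depends on the following function, which does not involve $W$:

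$$Y_\alpha(z)=\max\Big\{\min\{z,\alpha e^{-s^2/2}\}\,e^{-b^2/2}\ :\ s\cos\alpha+b\sin\alpha=t\Big\}.\tag{3}$$

Informally, a slab of width $\alpha$ at height $s$ along the axis holds about a fraction $\alpha e^{-s^2/2}$ of the pool. Each of its points has the less likely label with probability about $e^{-b^2/2}$. So $mY_\alpha(z)$ is roughly the number of unexpected labels that can be collected within the budget. Put

$$M(\delta)=\max\Big\{\frac1{\varepsilon p},\ \ \frac1{S(z)},\ \ \sup_{\text{rich }\alpha\ge\delta/t}\frac{D(\alpha)}{Y_\alpha(z)}\Big\},\tag{4}$$

where an empty supremum is $0$. Our main result is that there are no other obstacles.

**Theorem 1.** *For every dimension $n$, every rotational prior $W$, and all $p,\varepsilon,z$ as above,*

$$L^{-7}M(4\varepsilon)\ \le\ m^*(z)\ \le\ L^{45}M(\varepsilon/12).$$

The powers of $L$ have not been optimized. The lower bound follows from Theorems 2 and 3 below, and the upper bound is Theorem 4.

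We first record two elementary facts. Suppose that $(1-\eta)\alpha\le\alpha_\omega\le\alpha\le\pi/2$, so that $\sin\alpha_\omega\ge\alpha/2$. A point with $v^Tx=s$ is positive exactly when $e_\omega^Tx\ge(\theta-s\cos\alpha_\omega)/\sin\alpha_\omega$. Sine and cosine are 1-Lipschitz, so

$$s\cos\alpha+b\sin\alpha=\theta\quad\Longrightarrow\quad\Big|\frac{\theta-s\cos\alpha_\omega}{\sin\alpha_\omega}-b\Big|\le2\eta(|s|+|b|).\tag{5}$$

Next, let $\alpha\ge\varepsilon/(12t)$. Taking $(s,b)=(t\cos\alpha,t\sin\alpha)$ in (3) and using $e^{-t^2/2}\ge tp$ gives

$$Y_\alpha(z)\ge\frac{z\varepsilon p}{12}\ge e^{-2L},\qquad\text{and}\qquad Y_\alpha(z)\ge\frac{\min\{z,\varepsilon p\}}{20}\ \text{ if }\alpha\le1/t.\tag{6}$$

**Theorem 2.** *$m^*(z)\ge1/(5\varepsilon p)$ and $m^*(z)\ge1/(6S(z))$.*

*Proof.* Consider a successful learner with pool size $m$. Fix $\omega\in W$ and the two offsets that give class probabilities $p$ and $(1+4\varepsilon)p$. No set is accurate for both targets. The two runs coincide unless a pool point lies between the two hyperplanes, so $1.8\le1+4\varepsilon pm$. This is the first claim. The runs also coincide if no label is requested, so $m\ge1/z$.

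Now call the run in which every query is answered negatively the *blind run*, and let $\hat H_0$ be its output. Define

$$a_1(x)=\frac1m\sum_{i=1}^m\Pr(\text{the blind run queries }x_i\mid x_i=x),$$

$$a_2(x)=\min\Big\{1,\frac z{2p}\Big\}\Pr\big(x\in\hat H_0\text{ and }P(\hat H_0)\le2p\big).$$

Both functions have mean at most $z$.

Fix $H=H_{\omega,t}$ with $\omega\in W$. Let $\pi_1$ be the probability that the blind run queries a point of $H$, and let $\pi_2$ be the probability that $\hat H_0$ is accurate for $H$. A blind run that queries no point of $H$ is the true run, so $\pi_1+\pi_2\ge0.9$. An accurate set has measure at most $2p$ and meets $H$ in measure at least $3p/4$. Therefore

$$\mathbb E[a_1I_H]\ge\frac{\pi_1}m,\qquad\mathbb E[a_2I_H]\ge\frac34\pi_2\min\{p,z/2\}\ge\frac{3\pi_2}{8m}.$$

The function $(a_1+a_2)/2$ shows that $S(z)\ge1/(6m)$. □

The next theorem shows that, within a fan, the first unexpected labels do not make later ones cheaper to find.

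**Theorem 3.** *If $\alpha\ge4\varepsilon/t$ is rich, then $m^*(z)\ge L^{-7}D(\alpha)/Y_\alpha(z)$.*

*Proof.* As in [8], we count paths with many rare answers in a decision tree. The probability of a path is estimated there by rotational symmetry. A fan has no symmetry, so we use high moments instead.

Write $D=D(\alpha)$ and $Y=Y_\alpha(z)$. Let $T$ be an $\alpha$-fan about $v$ of size $e^D$. The target is $H_{\omega,t}$, with $\omega$ uniform in $T$. Projecting orthogonally to $v$ shows that distinct members of $T$ are at distance at least $\sqrt{2(1-\eta)}\sin((1-\eta)\alpha)\ge0.8\alpha$. By (2), their positive classes differ in measure more than $2\varepsilon p$. Thus no output is accurate for two of them.

Put $j=3L$ and $k=\lfloor D/(3L^3)\rfloor\ge L/4$. It suffices to show that every learner fails when

$$m\le k/(L^3Y).\tag{7}$$

By (6) and (7), $em/k\le e^{2L}$. Hence the pool has at most $e^{2Lk}$ subsets of size at most $k$.

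*Step 1: one point.* For $s=v^Tx$, let $b(s)=(t-s\cos\alpha)/\sin\alpha$. The *default label* of $x$ is negative if $b(s)\ge0$ and positive otherwise. Call $x$ a *surprise* for $\omega$ if its true label is not the default. Let $\bar b=\min\{|b(s)|,L\}$, and define

$$q(s)=e^{2-\bar b^2/2}\ \text{ if }|s|\le L,\qquad q(s)=1\ \text{ otherwise}.$$

We claim that, for distinct $\omega_1,\dots,\omega_j\in T$,

$$\Pr(x\text{ is a surprise for all of }\omega_1,\dots,\omega_j\mid s)\le q(s)^j.\tag{8}$$

We may assume $|s|\le L$ and $u:=\bar b-4\eta L>0$, since otherwise $q(s)\ge1$. By (5), a surprise for $\omega$ implies $\pm e_\omega^Tx\ge u$, with a sign that depends only on $s$. The sum $\sum_ie_{\omega_i}^Tx$ is a centered Gaussian, independent of $s$, with variance at most $j(1+j\eta)$. So the probability in (8) is at most $\exp(-ju^2/(2(1+j\eta)))$. Finally,

$$\frac{u^2}{1+j\eta}\ge\bar b^2-8\eta L^2-j\eta L^2\ge\bar b^2-4,$$

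which proves (8).

*Step 2: all sets of $k$ points.* Write $q_i=q(v^Tx_i)$. For a set $J$ of $k$ indices, let

$$R_J=\frac{\Pr_\omega(x_i\text{ is a surprise for every }i\in J)}{\prod_{i\in J}q_i}.$$

Expand $R_J^j$ using $j$ independent copies of $\omega$, and condition on the heights $v^Tx_i$. When the copies are distinct, (8) applies independently to each point. They fail to be distinct with probability at most $j^2e^{-D}$, and always $q_i\ge e^{-L^2/2}$. Hence

$$\mathbb E\,R_J^j\le1+j^2e^{-D}e^{jkL^2/2}\le1+j^2e^{-D/2}\le2.$$

By Markov's inequality and a union bound, except with probability $2e^{-Lk}$,

$$R_J\le e^k\quad\text{for all }J\text{ of size }k.\tag{9}$$

*Step 3: the budget.* Let $U$ be the largest sum of at most $zm$ of the $q_i$. The heights with $|s|\le L$ and $|b(s)|\le L$ form an interval of length at most $\min\{2L,2L\tan\alpha\}\le3L\alpha$. Cut it into at most $4L^2$ pieces of length at most $\alpha/L$.

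On one piece, $s$ varies by at most $2/L$ and $b(s)$ by at most $1/L$. So, for any $s$ in the piece, the piece has probability at most $C\alpha e^{-s^2/2}$, and $q\le Ce^{-b(s)^2/2}$ throughout it. Its expected contribution to $U$ is therefore at most

$$Cm\min\{z,\alpha e^{-s^2/2}\}\,e^{-b(s)^2/2}\le CmY.$$

All other heights contribute at most $Cme^{-L^2/2}\le mY$ in expectation. By (7), $\mathbb E\,U\le Ck/L$. Thus, except with probability $0.01$,

$$e^3U\le k.\tag{10}$$

*Step 4: the decision tree.* Fix a pool that satisfies (9) and (10), and fix the learner's random choices. The learner is now a decision tree. Consider the nodes $\nu$ at which the $k$-th surprise has just been received, and let $J(\nu)$ be the set of these $k$ surprises.

Suppose that each queried point $x_i$ were instead declared a surprise independently, with probability $e^3q_i/(1+e^3q_i)$. Then $\nu$ would be reached with probability at least $e^{3k}e^{-e^3U}\prod_{i\in J(\nu)}q_i$. No path contains two such nodes, so (10) gives

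$$\sum_\nu\prod_{i\in J(\nu)}q_i\le e^{-2k}.$$

By (9), the true run therefore meets $k$ surprises with probability at most $e^{-k}$.

A run with fewer than $k$ surprises is determined by the set of its surprises. Such runs produce at most $e^{2Lk}$ outputs, each accurate for at most one member of $T$. Altogether, the learner succeeds with probability at most

$$2e^{-Lk}+0.01+e^{-k}+e^{2Lk-D}<0.9.\qquad\square$$

## 4 Implementation

We now construct a learner that matches these bounds. Write $M=M(\varepsilon/12)$, and note that $M\ge1/z$. The pool is cut into $L^{13}$ blocks of $B=\lceil L^{31}M\rceil$ points, and every operation uses a fresh block. The learner maintains a cone, with axis $v$ and angle $\alpha$, that contains the target normal $\omega$. It starts with $v=v_0$ and $\alpha=\pi/2$ and narrows the cone in stages.

Once the cone is narrow, the offset can be located by bisection.

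**Lemma 1.** *Suppose that $\alpha_\omega\le\alpha$ and $\varepsilon/(24t)\le\alpha\le1/t$. With $CL$ blocks and $CL^2$ labels, one can find $\hat\theta$ such that $|\hat\theta-\theta|\le4\alpha$, except with probability $e^{-cL}$.*

*Proof.* Start with the interval $[0,t]$. While its length exceeds $3\alpha$, query the first $L$ points of a new block whose heights $s=v^Tx$ lie in its middle third. Discard the upper third if most of the labels are positive, and the lower third otherwise. This takes at most $CL$ steps. The middle third has probability at least $\alpha\varphi(t)\ge\varepsilon p/24$, so the block contains enough points except with probability $e^{-L}$.

Given $s\in[0,t]$, we have $|\omega^Tx-s|\le t\alpha^2/2+\alpha|G|$ with $G$ standard normal. This is less than $2\alpha$ with probability at least $0.85$. By Hoeffding's inequality, each step keeps $\theta$ within $2\alpha$ of the interval, except with probability $e^{-L/5}$. Return the midpoint of the last interval. □

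To find a direction in which to turn $v$, the learner averages positive examples. Averaging is a standard estimator (see, e.g., [10,11]). To protect it from selection bias, we select on one part of each example and average an independent part.

**Definition 5.** *A probe processes the points of a block independently and identically. For each point it decides whether to query, and forms a standard Gaussian vector $g$ in a fixed subspace. The label must be positive exactly when $u^Tg\ge b$, where $u$ is a fixed unit vector in that subspace and the pair (decision, $b$) is independent of $g$. The learner need not know $u$ or $b$. The probe returns $Z=K^{-1/2}\sum g$, summed over the $K$ queried positive points, with $Z=0$ if $K=0$. Its strength is $\Gamma=A^2/A'$, where*

$$A=\mathbb E[I_{\{\text{query}\}}\varphi(b)],\qquad A'=\mathbb E[I_{\{\text{query}\}}Q(b)]+e^{-L^2/4}.$$

**Lemma 2.** *A probe returns $Z=\mu u+\xi$, where, given $K$, the vector $\xi$ is a centered Gaussian with covariance at most the identity. Moreover, $\Pr(\mu<-L)\le e^{-L^2/2}$. If $B\Gamma\ge L^{12}$, then $\mu\ge L^{-5}\sqrt{B\Gamma}$ except with probability $2L^{-9}$.*

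*Proof.* The components of the vectors $g$ orthogonal to $u$ are independent of the decisions and labels. This gives the first claim. Given the decisions, thresholds and labels, the values $u^Tg$ at the positive points are independent standard normals conditioned to exceed their thresholds. So, when $K>0$, $\mu$ stochastically dominates a standard normal. This gives the second claim.

The variable $X=I_{\{\text{query},\ u^Tg\ge b\}}\,u^Tg$ has mean $A$. Splitting at $|u^Tg|=L$ gives $\mathbb EX^2\le L^2A'$. By Chebyshev's inequality, $\sum X\ge BA/2$ except with probability $4L^2/(B\Gamma)\le L^{-9}$. By Markov's inequality, $K\le L^9BA'$ except with probability $L^{-9}$. Since $\mu=K^{-1/2}\sum X$, the last claim follows. □

There is one family of probes for each obstacle. The second family turns any rule for finding positive examples into a measurement of $\omega$. It uses the familiar device of splitting a Gaussian vector by adding and subtracting noise (see [12]).

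**Lemma 3.** *Let $\alpha\ge\varepsilon/(12t)$ and $(1-\eta)\alpha\le\alpha_\omega\le\alpha$.*

*(a) Given an interval $I\subseteq[0,t]$ of length at most $8t^2\alpha$ that contains $\theta$, the learner can construct at most $L^3$ slab probes, all with $u=e_\omega$, one of which has strength at least $Y_\alpha(z)/L^2$.*

*(b) The learner can construct $L^2$ search probes, all with $u=\omega$, one of which has strength at least $S(z)/L^5$.*

*Each probe queries a point with probability at most $z/200$.*

*Proof.* (a) Let $(s^*,b^*)$ attain the maximum in (3). We may take $s^*,b^*\ge0$, because moving a negative coordinate to zero along the constraint line increases neither absolute value. By (6), $s^*,b^*\le3\sqrt L$.

The interval $(s^*/t)I$ has length at most $34L\alpha$. Cover it by at most $L^3$ intervals of length $\alpha/L$. Each of them defines a slab of points with $v^Tx$ in that interval. Its probe queries a random portion of the slab, of total probability $\min\{z/200,P(\text{slab})\}$, and takes $g$ to be the projection of $x$ orthogonal to $v$.

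Put $(s_0,b_0)=(\theta/t)(s^*,b^*)$, so that $s_0\cos\alpha+b_0\sin\alpha=\theta$. The slab containing height $s_0$ has probability at least $c(\alpha/L)e^{-(s^*)^2/2}$. On this slab, (5) gives $|b-b_0|\le4\eta L+2/L\le3/L$. Hence $\varphi(b)\ge ce^{-(b^*)^2/2}$ and $Q(b)\le C\varphi(b)$. It follows that $A\ge cY_\alpha(z)/L$ and, by (6), that $A'\le CA$.

(b) Choose a function $a$ in Definition 3 whose yield is at least $S(z)/2$. For each $\tau\in\{0,L^{-2},2L^{-2},\dots,1-L^{-2}\}$, define a probe as follows. Draw a fresh standard Gaussian vector $\zeta$ and set

$$x'=\tau x+\sqrt{1-\tau^2}\,\zeta,\qquad g=\sqrt{1-\tau^2}\,x-\tau\zeta.$$

Query $x$ with probability $a(x')/200$. The vectors $x'$ and $g$ are independent standard Gaussians, and $x=\tau x'+\sqrt{1-\tau^2}\,g$. So this is a probe with $b=(\theta-\tau w)/\sqrt{1-\tau^2}$, where $w=\omega^Tx'$.

The joint law of $w$ and the decision does not depend on $\tau$. Let $y=\Pr(\text{query},\ \theta\le w\le L)$. Since $\theta\le t$ and $S(z)\ge e^{-L}$, we have $y\ge S(z)/800$. Some interval $[w_0,w_0+1/L]$ with $\theta\le w_0\le L$ carries at least $y/L^2$ of this probability.

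Choose $\tau$ in the grid with $|\tau w_0-\theta|\le1/L$. Since $\sqrt{1-\tau^2}\ge1/L$, we have $|b|\le2$ on this interval, and so $A\ge cy/L^2$. When $w<\theta$, we have $b\ge0$ and $Q(b)\le2\varphi(b)$. Therefore

$$A'\le2A+y+2e^{-L^2/4}\le CL^2A,$$

and the strength is at least $cS(z)/L^4$. □

A direction that is only weakly correlated with $e_\omega$ is enough to narrow the cone.

**Lemma 4.** *Let $\alpha_\omega\le\alpha\le\pi/2$, let $e$ be a unit vector orthogonal to $v$, and put*

$$v'=v\cos(\eta\alpha/8)+e\sin(\eta\alpha/8).\tag{11}$$

*If $\alpha_\omega<(1-\eta)\alpha$, or if $e^Te_\omega\ge\eta/2$, then the angle between $\omega$ and $v'$ is at most $(1-\eta^2/50)\alpha$.*

*Proof.* The first case follows from the triangle inequality. Otherwise $\sin\alpha_\omega\ge\alpha/2$, and

$$\omega^Tv'\ge\cos\alpha-\frac{\eta^2\alpha^2}{128}+\frac\alpha2\cdot\frac{0.9\,\eta\alpha}8\cdot\frac\eta2\ge\cos\alpha+\frac{\eta^2\alpha^2}{50}\ge\cos\big((1-\eta^2/50)\alpha\big).\qquad\square$$

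The learner repeats the following stage while $\alpha\ge\varepsilon/(12t)$.

1. If $\alpha\ge1/t$, set $I=[0,t]$. Otherwise apply Lemma 1 and set $I=[\hat\theta-4\alpha,\hat\theta+4\alpha]\cap[0,t]$.
2. If $\alpha$ is rich or $\alpha<1/t$, run the slab probes. Otherwise run the search probes. Call the results $Z_1,Z_2,\dots$
3. Take an inclusion-maximal $\alpha$-fan $T$ about $v$. If $T$ is nonempty, maximize $Z_i^Te$ over all $i$ and all $e\in\{e_{\omega'}:\omega'\in T\}$, and update $v$ by (11) with the maximizing $e$.
4. Multiply $\alpha$ by $1-\eta^2/50$.

At the end it applies Lemma 1 once more and outputs $H_{\hat\omega,\hat\theta}$, where $\hat\omega$ is any member of $W$ within angle $\alpha$ of $v$. If a step cannot be carried out, or would exceed the label budget, it stops with an arbitrary admissible halfspace.

**Theorem 4.** *This learner succeeds with probability at least $0.9$, using a pool of $m\le L^{45}M(\varepsilon/12)$ points and at most $zm$ labels. It reads the pool once, in order, and its output satisfies the prior.*

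*Proof.* There are at most $L^8$ stages, each using at most $L^4$ blocks, so $m=L^{13}B\le L^{45}M$ points suffice. The bisections use at most $L^{11}\le zm/2$ labels. The probes use at most $zm/200$ labels in expectation, and hence at most $zm/2$ except with probability $0.01$.

We show that each stage preserves the invariant $\alpha_\omega\le\alpha$, except with probability $CL^{-9}$. If $\alpha_\omega<(1-\eta)\alpha$, the invariant is preserved whichever direction is chosen, and also if $v$ does not move. Assume therefore that $\alpha_\omega\ge(1-\eta)\alpha$. By Lemma 1, we may also assume that $\theta\in I$. By maximality of $T$, some candidate direction $e$ satisfies $e^Te_\omega>\eta$.

Write $D=D(\alpha)$. Some probe of the stage has strength at least $(D+1)/(L^{10}M)$. This follows from Lemma 3 in each of three cases:

- If $\alpha$ is rich, then $Y_\alpha(z)\ge D/M$.
- If $\alpha$ is not rich and $\alpha<1/t$, then $D<L^4$, and $Y_\alpha(z)\ge1/(20M)$ by (6).
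- Otherwise $D<L^4$, the search probes are used, and $S(z)\ge1/M$.

Write $Z_i=\mu_iu+\xi_i$ and $\mu^*=\max_i\mu_i$, and put $\Delta=\sqrt{2D}+L$. There are at most $e^D$ candidates. By Lemma 2 and a union bound, except with probability $CL^{-9}$,

$$\mu^*\ge L^{5.5}\sqrt{D+1},\qquad\mu_i\ge-L,\qquad|\xi_i^Te|\le\Delta$$

for all $i$ and all candidates $e$.

For every $e$ orthogonal to $v$, we have $u^Te=\gamma\,e_\omega^Te$. Here $\gamma=1$ for slab probes, and $\gamma=\sin\alpha_\omega\ge1/(2t)\ge1/L$ for search probes. In both cases $\gamma\mu^*\eta\ge4\Delta$. The maximizing pair $(i,e)$ therefore satisfies

$$\gamma\mu_i\,e_\omega^Te\ \ge\ \gamma\mu^*\eta-2\Delta\ \ge\ \gamma\mu^*\eta/2\ >\ L.$$

Since $\mu_i\ge-L$, this forces $\mu_i>0$. Since $\mu_i\le\mu^*$, it then forces $e_\omega^Te\ge\eta/2$. Lemma 4 restores the invariant.

Thus, with probability at least $0.99-C/L\ge0.9$, the learner ends with $\alpha<\varepsilon/(12t)$, with $\hat\omega$ within angle $2\alpha$ of $\omega$, and with $|\hat\theta-\theta|\le4\alpha$. By (1) and (2), its error is at most

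$$1.6\,\alpha\varphi(\theta)+4\alpha e^{4\alpha t}\varphi(\theta)\le6\alpha\varphi(\theta)\le12\alpha t\,Q(\theta)\le\varepsilon Q(\theta).\qquad\square$$

This completes the proof of Theorem 1. For a general prior, step 3 may take exponential time. For a cone it can be simplified.

**Corollary 1.** *If $W$ lies in a known cone of angle $\alpha_0\in[\varepsilon/t,\pi/2]$, then a polynomial-time learner succeeds with labeled fraction $z$ and pool size at most*

$$L^{45}\max\Big\{\frac1{\varepsilon p},\ \sup_{\varepsilon/(12t)\le\alpha\le\alpha_0}\frac n{Y_\alpha(z)}\Big\}.$$

*Proof.* Start from the given cone, use only slab probes, and output the final axis as the normal. In step 3, allow every unit vector orthogonal to $v$ as a candidate, so that $e$ is the direction of the longest $Z_i$. By Gaussian concentration, $\|\xi_i\|\le\sqrt{2n}+L$ except with probability $e^{-L^2/2}$. The proof of Theorem 4 now applies with $n$ in place of $D$. □

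## 5 Examples

Fix $\varepsilon$, $\kappa>1$ and $\rho\in[0,1)$. Let $p\to0$, with $n\ge\ln^{12}(1/p)$. Let $N(W)$ be the least number of labels that suffices with a pool of $m=\lceil np^{-\kappa}\rceil$ points, and put

$$\lambda(\rho,\kappa)=\Big(\sqrt{1-\rho^2}-\rho\sqrt{\kappa-1}\Big)_+^2 .$$

**Conic constraints.** For a cone, the characterization gives the exact exponent.

**Theorem 5.** *For $W=\{\omega:\omega^Tv\ge\rho\}$, we have $N(W)=np^{-\lambda(\rho,\kappa)+o(1)}$, and this is attained in polynomial time. Passive learning with this prior, and active learning with no prior, both require $np^{-1+o(1)}$ labels.*

*Proof.* Let $z=p^{r^2}$ with $r\ge0$ fixed, so that $L=\Theta(\ln(1/p))$. Substitute $s=t\sigma$ in (3). Uniformly over $\alpha\in[\varepsilon/(12t),\pi/2]$, we obtain $Y_\alpha(z)=p^{E(\cos\alpha,r)+o(1)}$, where

$$E(\rho,r)=\min_\sigma\Big\{\max\{r^2,\sigma^2\}+\frac{(1-\rho\sigma)^2}{1-\rho^2}\Big\}=\begin{cases}1,&r\le\rho,\\[2pt]1+\dfrac{(r-\rho)^2}{1-\rho^2},&\rho\le r\le1/\rho,\\[6pt]r^2,&r\ge1/\rho.\end{cases}$$

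This function is nonincreasing in $\rho$. So Corollary 1 gives $m^*(z)\le np^{-E(\rho,r)+o(1)}$.

On the unit sphere of $\mathbb R^d$, the cap $\{e:e^Te_0\ge h\}$ has normalized measure at most $e^{-dh^2/2}$ [13]. Greedy selection of directions orthogonal to $v$ therefore gives $D(\arccos\rho)\ge(n-1)\eta^2/2$. This angle is rich, and Theorem 3 gives the matching lower bound on $m^*(z)$.

The case $r=0$ is passive learning. In general, let $r_\kappa$ solve $E(\rho,r_\kappa)=\kappa$. For small $p$, a budget of $p^{r^2}m$ labels suffices if $r<r_\kappa$ and fails if $r>r_\kappa$. We have $r_\kappa=\rho+\sqrt{(\kappa-1)(1-\rho^2)}$ if $\kappa\rho^2\le1$, and $r_\kappa=\sqrt\kappa$ otherwise. In both cases $\kappa-r_\kappa^2=\lambda(\rho,\kappa)$. With no prior, the same argument applies with axis $v_0$ and $\rho=0$. □

Thus any fixed positive correlation, however weak, brings the label complexity down to $np^{-o(1)}$ once $\kappa\ge1/\rho^2$. The proof also gives the following criterion for an arbitrary prior. Suppose that, for each fixed $r$, there is a rich angle $\alpha\ge\arccos\rho$ with $D(\alpha)\ge n/L^{O(1)}$. Then

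$$N(W)\ge np^{-\lambda(\rho,\kappa)+o(1)}.\tag{12}$$

**Sign constraints and linear constraints.** Linear constraints are easy to add to a quadratic program, so it is tempting to replace a cone by a polyhedron around it. In the worst case, this loses the whole gain in the exponent.

**Theorem 6.** *We have $N(W)=np^{-1+o(1)}$ in each of the following cases:*

*(a) $W$ is given by the sign constraints $\omega_i\ge0$, $i=1,\dots,n$.*

*(b) $W$ is given by at most $\exp(n/\ln^4(1/p))$ constraints $\omega^Tc_i\ge0$, and contains the cone $\{\omega:\omega^Tv\ge\rho\}$.*

*Proof.* The upper bound holds even with no prior. Normals with pairwise inner products at most $\eta$ form a $\pi/2$-fan about $v_0$. By (12), it suffices to find $\exp(\Omega(\eta^2n))$ such normals in $W$.

(a) Use normalized indicator vectors of sets of size $k=\lfloor\eta n/e^2\rfloor$. Put $h=\lceil\eta k\rceil$. A random $k$-set meets a given one in at least $h$ elements with probability at most $\binom kh(k/n)^h\le e^{-h}$. Greedy selection gives at least $e^h$ sets whose pairwise intersections are smaller than $\eta k$.

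(b) Normalize each $c_i$. Containment of the cone implies $c_i^Tv\ge\sqrt{1-\rho^2}$. Take $\omega=\sqrt{\eta/2}\,v+\sqrt{1-\eta/2}\,e$, where $e$ is a uniform unit vector of $\mathbb R^n$ orthogonal to $v$. By the cap bound, each constraint fails with probability at most $\exp(-(n-1)\eta(1-\rho^2)/4)$. So at least half of all $e$ give $\omega\in W$. Among these, greedy selection finds at least $\frac12e^{(n-1)\eta^2/8}$ directions with pairwise inner products at most $\eta/2$. The corresponding normals have pairwise inner products at most $\eta$. □

**A fixed amount of knowledge.** No prior of the same exponential volume has a better exponent than the cone.

**Theorem 7.** *If $W$ has normalized measure at least $(1-\rho^2)^{n/2}$, then $N(W)\ge np^{-\lambda(\rho,\kappa)+o(1)}$.*

*Proof.* Fix $\rho'\in(\rho,1)$. By Lemma 4 applied to a maximal fan, the part of $W$ in a cone of angle $\alpha$ is covered by at most $e^{D(\alpha)}$ cones of angle $(1-\eta^2/50)\alpha$. Start from $\alpha=\pi/2$ and repeat until the angle falls below $\arccos\rho'$. This takes at most $L^7$ steps.

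Each final cone meets the sphere of $\mathbb R^n$ inside a ball of radius $\sqrt{1-\rho'^2}$. By monotonicity of surface area for convex bodies, the intersection has measure at most $(1-\rho'^2)^{(n-1)/2}$. Comparing measures gives $D(\alpha)=\Omega(n/L^7)$ for some $\alpha\ge\arccos\rho'$, and this angle is rich. Apply (12) and let $\rho'\downarrow\rho$. □

For example, suppose that an expert who knows the target describes it with $\beta$ bits per feature, using a fixed code. Some message then leaves a prior of measure at least $2^{-\beta n}$, so the theorem applies with $1-\rho^2=4^{-\beta}$. As $\kappa\downarrow1$, the resulting exponent of $1/p$ tends to $4^{-\beta}$.

**A short list of candidates.** In the preceding examples, the fans determine the answer. The search term in (4) is also necessary. Let $W$ consist of $K\le1/p$ orthonormal vectors, so that no angle is rich. Dividing the budget equally among the candidates gives $S(z)\ge\min\{p,z/K\}$. Conversely, the number of candidates that label a random point positive is binomial with mean at most 1. Truncating it at $3L$ gives $KS(z)\le4Lz$. By Theorem 1, $m^*(z)$ equals $\max\{1/(\varepsilon p),K/z\}$ up to powers of $L$. Thus about $K$ labels are needed, although the prior has entropy only $\ln K$.

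## 6 Conclusions

We characterized the trade-off between labeled and unlabeled data for every rotational prior. Beyond the cost of locating the offset, it is determined by one non-adaptive search problem and by the sizes of the fans that the prior contains. The result gives a precise form to the complementarity observed in [1]: a cone and active learning each leave the exponent of $1/p$ unchanged, but together they can reduce it to zero. The guarantees concern the worst-case target, noiseless labels and Gaussian data. The logarithmic factors are large, and the learner for a general prior need not be efficient.

Related work includes active learning with prior knowledge of the norm of the classifier [14], comparisons between pools and membership queries [15], active estimation in imbalanced logistic regression [16], and experiments with pretrained models as priors under class imbalance [17]. Narrowing a cone in stages follows margin-based active learning [4], and the fan dimension is a variant of the local metric entropy of statistical estimation [18]. To our knowledge, none of these studies gives matching label bounds for arbitrary constraints on the normal.

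## References

1. Epshteyn, A., DeJong, G.: Rotational prior knowledge for SVMs. ECML, LNAI 3720 (2005) 108–119
2. Tulabandhula, T., Rudin, C.: Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764 (2014)
3. Dasgupta, S., Kalai, A.T., Monteleoni, C.: Analysis of perceptron-based active learning. COLT (2005)
4. Balcan, M.-F., Broder, A., Zhang, T.: Margin based active learning. COLT (2007)
5. Balcan, M.-F., Long, P.: Active and passive learning of linear separators under log-concave distributions. COLT (2013)
6. Zhang, C.: Efficient active learning of sparse halfspaces. COLT (2018)
7. Dasgupta, S.: Coarse sample complexity bounds for active learning. NIPS (2005)
8. Diakonikolas, I., Kane, D.M., Ma, M.: Active learning of general halfspaces: label queries vs membership queries. NeurIPS (2024), arXiv:2501.00508
9. Plackett, R.L.: A reduction formula for normal multivariate integrals. Biometrika **41** (1954)
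10. Plan, Y., Vershynin, R., Yudovina, E.: High-dimensional estimation with geometric constraints. Information and Inference **6** (2017)
11. Mazumdar, A., Mukherjee, P., Vardhan, H.: Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181 (2026)
12. Leiner, J., Duan, B., Wasserman, L., Ramdas, A.: Data fission: splitting a single data point. Journal of the American Statistical Association **120** (2025)
13. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press (1997)
14. Zhang, L., Mahdavi, M., Jin, R.: Beating the minimax rate of active learning with prior knowledge. arXiv:1311.4803 (2013)
15. Sharma, D.: When can unlabeled data pools replace membership queries? arXiv:2610.41001 (2026)
16. Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416 (2026)
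17. Zhang, J., Li, M., Zhang, Q., Zhu, Y.: Active learning with foundation model priors: efficient learning under class imbalance. arXiv:2606.07630 (2026)
18. Birgé, L.: Approximation dans les espaces métriques et théorie de l'estimation. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete **65** (1983)
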